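# Frank–Wolfe for stochastic upper-$C^{1,\alpha}$ problems: optimal complexity exponents in moderate dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

With exact subgradients, the Frank–Wolfe algorithm converges on upper-$C^{1,\alpha}$ functions at the rate known for smooth ones. We determine how much of this survives sampling. The objective is an expectation of uniformly Lipschitz and uniformly upper-$C^{1,\alpha}$ functions, each of which can be queried repeatedly once drawn. On every convex and compact subset of $\Re^n$, a new Frank–Wolfe method reaches a gap of $\epsilon$ with $\epsilon^{-\max\{3,\,1+1/\alpha\}}$ oracle calls, up to a factor polynomial in $n$ and $\log(1/\epsilon)$. If the gap is measured within a radius $r\in[\epsilon^{1/\alpha},1]$, the bound becomes $\epsilon^{-1-1/\alpha}+\epsilon^{-3}/r$. We prove that both terms are necessary for all randomized algorithms, up to an arbitrarily small power of $\epsilon$, on suitable sets of dimension $\mathcal O(\log^2(1/\epsilon))$. In particular, for $\alpha=1$, nonsmoothness preserves the smooth exponent 3 for the Frank–Wolfe gap but raises it to at least 4 for the normal-cone residual.

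**Keywords** Nonsmooth Optimization, Stochastic Optimization, Frank–Wolfe Algorithm, Oracle Complexity.

## 1 Introduction

The Frank–Wolfe (FW) algorithm [12] accesses the feasible set only through linear minimization. De Oliveira [10] showed that it needs only one side of the usual smoothness inequality. On an upper-$C^{1,\alpha}$ function, that is, a minimum of a compact family of functions with $\alpha$-Hölder gradients, it reaches an FW gap of $\epsilon$ in $\mathcal O(\epsilon^{-1-1/\alpha})$ iterations, as it does in the Hölder-smooth case.

Such minima often appear under an expectation, as in clustering or in two-stage programs whose recourse cost depends smoothly on the first-stage decision. We therefore study

$$\min_{x\in X}\ f(x):=\mathbb E[f(x,\xi)], \tag{1}$$

where $X\subset\Re^n$ is convex and compact and every $f(\cdot,\xi)$ is upper-$C^{1,\alpha}$.

Combining [10] with mini-batches of size about $\epsilon^{-2}$, as in [16], costs about $\epsilon^{-3-1/\alpha}$ sampled subgradients. We know of no better bound for the FW gap on this class. If the sampled functions have Lipschitz gradients, variance reduction [11, 13] lowers $\epsilon^{-4}$ to $\epsilon^{-3}$, both for the FW gap [17] and for projection-based criteria [15]. These analyses need the sampled gradients to be Lipschitz at least in mean square, which fails here. The case of a nonsmooth concave part is also left open in the study of stochastic difference-of-convex programs in [7]. For general Lipschitz objectives, Buzaglo and Kornowski [5] obtain dimension-free bounds for the weaker Goldstein FW gap. They also prove an $\Omega(\epsilon^{-4})$ bound for the smooth FW gap, for zero-respecting algorithms in dimension of order $\epsilon^{-2}$. Smooth problems with exact gradients in low dimension are studied in [4, 19].

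### Contributions and organization

We measure stationarity by the gap $\theta_r$ over a ball of radius $r$. It equals the FW gap for $r=1$ and tends to the normal-cone residual as $r\downarrow0$. Under Assumption 1 below, and for $\epsilon^{1/\alpha}\le r\le1$, we show that the worst-case number of oracle calls needed to reach $\theta_r\le\epsilon$ is

$$\mathcal N(\epsilon,r):=\epsilon^{-1-1/\alpha}+\frac{\epsilon^{-3}}{r}.$$

The upper bound (Theorem 6) holds on every $X$, up to a factor polynomial in $n$ and $\log(1/\epsilon)$. The lower bound (Theorem 7) holds on particular sets of dimension $\mathcal O(\log^2(1/\epsilon))$, up to a factor $\epsilon^\kappa$ with $\kappa>0$ arbitrary. There are three consequences for the exponent of $1/\epsilon$.

- For $\alpha\le1/2$, sampling does not change the exponent of the FW gap. The deterministic exponent of [10] is attained, and it is optimal.
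- For $\alpha\ge1/2$, the optimal exponent of the FW gap is 3, independently of $\alpha$.
- More local criteria are more expensive. For the normal-cone residual the exponent is at least $3+1/\alpha$, the exponent of plain mini-batching.

Our polynomial in $n$ has a large degree, so the method is of theoretical interest. It uses function values and queries stored scenarios many times.

Section 2 fixes the setting. Section 3 presents the algorithm and Section 4 the lower bound. Routine verifications are in the Appendix.

### Notation

The Euclidean norm is $\|\cdot\|$, the Clarke subdifferential is $\partial^{\mathtt C}$, and the normal cone to $X$ is $N_X$. Throughout, $\alpha\in(0,1]$. We use two rules from [8, §2.3]. The subdifferential of a finite sum lies in the sum of the subdifferentials. The subdifferential of a finite minimum lies in the convex hull of those of the active functions.

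## 2 Main definitions, oracle and stationarity

▶ **Assumption 1.** *The set $X$ is convex and compact, has nonempty interior and diameter at most one, and lies in an open convex set $\mathfrak O$. Each $f(x,\cdot)$ is integrable. Each $f(\cdot,\xi)$ is 1-Lipschitz on $\mathfrak O$ and satisfies*

$$f(z,\xi)\le f(x,\xi)+\langle g,z-x\rangle+\|z-x\|^{1+\alpha}\quad\text{for all }x,z\in\mathfrak O,\ g\in\partial^{\mathtt C}f(x,\xi). \tag{2}$$

Inequality (2) is the property of upper-$C^{1,\alpha}$ functions established in the proof of [10, Lem. 5]. Constants that are uniform in $\xi$ can be made equal to one by rescaling. If $X$ has empty interior, the algorithm below can be run in its affine hull.

An algorithm may draw independent scenarios, which it holds as black boxes. In one *oracle call* it selects a point $x$ and a scenario $\xi$, new or old. It receives $f(x,\xi)$ and $g(x,\xi)\in\partial^{\mathtt C}f(x,\xi)$, where $g$ is an arbitrary fixed, jointly measurable selection.

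Put $\bar g(x):=\mathbb E[g(x,\xi)]$. Taking expectations in (2) shows that $-\bar g(x)$ is a Fréchet subgradient of $-f$ at $x$. Hence $\bar g(x)\in\partial^{\mathtt C}f(x)$.

For $x\in X$ and $r>0$ define

$$\theta_r(x,g):=\frac1r\max\{\langle g,x-z\rangle:\ z\in X,\ \|z-x\|\le r\}. \tag{3}$$

This is the criticality measure of trust-region methods [9, Ch. 12]. It is nonincreasing in $r$ by convexity, while $r\theta_r$ is nondecreasing. Under Assumption 1, $\theta_1$ is the FW gap. Moreover,

$$\theta_r(x,g)\le\operatorname{dist}(0,g+N_X(x)),$$

with equality in the limit $r\downarrow0$. For any $r$, a point is Clarke-stationary exactly when $\theta_r(x,g)=0$ for some $g\in\partial^{\mathtt C}f(x)$.

▶ **Example 2.** Let $f(x,\xi)=-|x-\xi|$, with $\xi$ uniform on $X=[0,1]$. Then $\mathbb E|g(x,\xi)-g(y,\xi)|^2=4|x-y|$, whereas classical variance reduction needs $\mathcal O(|x-y|^2)$. However, all of this variation comes from the few scenarios with a kink between $x$ and $y$. Our algorithm identifies such scenarios and keeps them.

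## 3 A Frank–Wolfe algorithm with nested scenario reduction

Fix $\epsilon,\delta\in(0,1/2)$ and $r\in[\epsilon^{1/\alpha},1]$, and put $\gamma:=\epsilon r/2$.

To detect nearby kinks, we evaluate the scenarios at feasible points surrounding the iterate. We first show how to maintain such points using only FW steps. The use of a determinant to measure progress is related to barycentric spanners [2], and the initialization is that of [3].

▶ **Definition 3.** *A* frame *is a pair $(x,B)$, where $B=[b_1,\dots,b_n]$ is invertible, $x\pm b_j\in X$ and $\|b_j\|\le r$ for all $j$. It defines the dual norms*

$$|d|_B:=\|B^{-1}d\|_1,\qquad |g|_B^*:=\max_j|\langle g,b_j\rangle|.$$

*A direction $d$ is* admissible *if $x+d\in X$, $\|d\|\le r$ and $|d|_B\le16n$. For such $d$ and $0<\tau\le1/(128n)$, the operation* $\mathtt{Step}(d,\tau)$ *replaces $(x,B)$ by*

$$x^+=x+\tau d,\qquad B^+=(1-2\tau)B+\tau\,d\,s^\top,$$

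*where $s\in\{\pm1\}^n$ is a sign vector of $B^{-1}d$. The* duration *of a sequence of steps is the sum of its stepsizes.*

Note that $\|d\|\le r|d|_B$, and that every $d$ with $|d|_B\le1$ is admissible. The next lemma is proved in Appendix A.1.

▶ **Lemma 4.**

*(a) The pair $(x^+,B^+)$ is a frame, and $\log|\det B^+|\ge\log|\det B|+\tau(|d|_B/2-4n)$.*

*(b) If steps of total duration $T\le1/(128n)$ lead from $(x,B)$ to $(x',B')$, then*

$$|x'-x|_B\le32nT,\qquad |\cdot|^*_{B'}\le2|\cdot|_B^*,\qquad|\det B'|\ge2^{-n}|\det B|.$$

*(c) With $2n$ linear minimizations over $X$ one finds a frame $(x^0,B^0)$ such that $|\det B|\le(n^2/r)^n|\det B^0|$ for every frame $(x,B)$.*

A *model* is an expression

$$F(x)=c+\langle a,x\rangle+\sum_iw_if(x,\xi_i)$$

with finitely many weights $w_i>0$. Its *mass* is $\sum_iw_i$, and we set $G_F(x):=a+\sum_iw_ig(x,\xi_i)$. The pair $(F,G_F)$ satisfies (2) with the last term multiplied by the mass.

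Given a model $F$, a frame $(y,B)$ and $t\in(0,1]$, define

$$V:=\{y\pm tb_j:\ j\le n\},\qquad U:=\{x:\ |x-y|_B\le t/2\},\qquad\omega:=\max\{(rt)^{1+\alpha},\gamma t\},$$

and

$$R_i(x):=f(y,\xi_i)+\langle g(y,\xi_i),x-y\rangle-f(x,\xi_i),$$

$$s_i:=4\omega+\sum_{z\in V}(R_i(z)+\omega),\qquad S:=\sum_iw_is_i.$$

The key result says that the score $s_i$ bounds the variation of the $i$th subgradient on $U$. It also says that a large total score forces one of the points of $V$ to give descent.

▶ **Lemma 5.**

*(a) We have $s_i\ge4\omega$. For all $x\in U$,*

$$|R_i(x)|\le s_i\qquad\text{and}\qquad|g(x,\xi_i)-g(y,\xi_i)|_B^*\le2s_i/t.$$

*(b) If $F$ has mass at most 2 and $F(z)>F(y)-2\gamma t$ for all $z\in V$, then $S\le16n\omega$.*

**Proof.** By (2), $R_i\ge-\omega$ on the convex hull of $V$, which contains $U$. Thus $s_i\ge4\omega$, and $R_i(z)\le s_i-5\omega$ for $z\in V$.

Fix $x\in U$ and put $h:=g(y,\xi_i)-g(x,\xi_i)$. Choose $z\in V$ with $\langle h,z-y\rangle=t|h|_B^*$. Since $\|z-x\|^{1+\alpha}\le4\omega$, inequality (2) at $x$ gives

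$$R_i(z)\ge R_i(x)+\langle h,z-x\rangle-4\omega\ge R_i(x)+\tfrac t2|h|_B^*-4\omega.$$

Hence $R_i(x)+\frac t2|h|_B^*\le s_i-\omega$. Together with $R_i(x)\ge-\omega$, this proves (a).

The set $V$ is symmetric about $y$, so the linear terms cancel in $S$:

$$S=\sum_{z\in V}(F(y)-F(z))+(2n+4)\,\omega\sum_iw_i\le4n\gamma t+(4n+8)\omega\le16n\omega.\qquad◀$$

To *reduce* $F$ to $m$ scenarios, draw indices $i_1,\dots,i_m$ independently with probabilities $w_is_i/S$, and set

$$F'(x):=F(y)+\langle G_F(y),x-y\rangle-\frac1m\sum_{l=1}^m\frac{S}{s_{i_l}}R_{i_l}(x). \tag{4}$$

This is again a model, with $\mathbb E F'(x)=F(x)$ and $\mathbb E G_{F'}(x)=G_F(x)$. Its expected mass is the mass of $F$. Formula (4) combines the control variate of [13] with sensitivity sampling [14]. We apply it at nested scales, as is done for smooth problems in [18].

Let $t_k:=(256n)^{-k-1}$, and let $J$ be the least positive integer with $(rt_{J+1})^\alpha\le\epsilon/32$. The other parameters are

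$$\eta:=\frac{\gamma}{4096n^2J},\qquad \tau_\circ:=\frac{\eta\, t_{J+1}}8,\qquad T^*:=\frac{8(2+\log n)}{\gamma},\qquad N_k:=\frac{T^*+2}{t_{k+1}},$$

$$\varpi:=\frac{\delta}{3JN_J},\qquad L:=2\log\frac1\varpi+2n\log\frac2{\tau_\circ},\qquad m_k:=\Big\lceil L\Big(\frac{64n\,\omega_k}{\eta\,t_k}\Big)^2\Big\rceil,$$

where $\omega_0:=rt_0$ and $\omega_k:=\max\{(rt_k)^{1+\alpha},\gamma t_k\}$ for $k\ge1$.

---

**Algorithm 1** Frank–Wolfe with nested scenario reduction

The frame $(x,B)$ is a global variable, initialized by Lemma 4(c). Call $\mathtt{Descent}(0,f)$ repeatedly. Report failure if, after such a call, the total duration exceeds $T^*$.

$\mathtt{Descent}(k,F)$ for $k<J$:

1. If $k=0$, let $F'$ be the average of $f(\cdot,\xi)$ over $m_0$ new scenarios and go to line 4.
2. If $F(x+t_kd)\le F(x)-2\gamma t_k$ for some $d\in\{\pm b_1,\dots,\pm b_n\}$, perform $\mathtt{Step}(d,t_k)$ and return.
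3. Let $F'$ be the reduction (4) of $F$ at the current frame, with $t=t_k$ and $m=m_k$.
4. Call $\mathtt{Descent}(k+1,F')$ until these calls have total duration at least $t_{k+1}$, and return.

$\mathtt{Descent}(J,F)$:

5. Draw $d$ uniformly from $\{d:|d|_B\le1\}$ and perform $\mathtt{Step}(d,\tau_\circ)$.
6. Compute the optimal value $\Theta$ and a solution $d$ of
$$\max\Big\{-\langle G_F(x),d\rangle+\frac{\gamma}{64n}\|B^{-1}d\|_\infty:\ x+d\in X,\ \|d\|\le r\Big\}.$$
7. If $\Theta\le2\gamma$, stop the whole algorithm and output $x$.
8. Put $p:=d/\max\{1,|d|_B/(16n)\}$, perform $\mathtt{Step}(p,t_{J+1})$ and return.

---

The expectation $f$ itself is never evaluated. Line 6 amounts to $2n$ linear minimizations, one for each signed row of $B^{-1}$. For $r=1$ the ball constraint is redundant, and these are ordinary FW subproblems. For $r<1$ they are posed over the intersection of $X$ with a ball.

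▶ **Theorem 6.** *Let Assumption 1 hold, $\epsilon,\delta\in(0,1/2)$ and $r\in[\epsilon^{1/\alpha},1]$. With probability at least $1-\delta$, Algorithm 1 outputs $x\in X$ with $\theta_r(x,\bar g(x))\le\epsilon$. It uses at most $\Pi\,\mathcal N(\epsilon,r)$ oracle calls, all at feasible points, and at most $\Pi\,\epsilon^{-1-1/\alpha}$ linear minimizations. Here*

$$\Pi=C_\alpha\Big(n\log\frac1{\epsilon\delta}\Big)^C,$$

*where $C$ is an absolute constant and $C_\alpha$ depends only on $\alpha$.*

**Proof.** *Durations.* By downward induction, a completed call at level $k$ has duration in $[t_{k+1},t_k]$, and line 4 lasts at most $2t_{k+1}$. The whole run lasts at most $T^*+1$. There are therefore at most $N_k$ calls at level $k$. The stated costs follow by a computation given in Appendix A.2.

*Reliable models.* Suppose that a level-$k$ call builds $F'$ from $F$ at the frame $(y,B)$, and let $U$ be defined with $t=t_k$. By Lemma 4(b), every iterate produced during line 4 satisfies

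$$|x-y|_B\le64n\,t_{k+1}=t_k/4. \tag{5}$$

Put $E(x):=(F'-F)(x)-(F'-F)(y)$, and write $G_f:=\bar g$. Call $x\in U$ *bad* for $F'$ if

$$|E(x)|>\eta t_k\qquad\text{or}\qquad|G_{F'}(x)-G_F(x)|_B^*>\eta.$$

Let $v_B$ be the volume of $\{d:|d|_B\le1\}$. Call $F'$ *reliable* if its bad points have volume at most

$$\exp(-L/2)\,v_B=\varpi(\tau_\circ/2)^nv_B$$

and, when $k\ge1$, its mass exceeds that of $F$ by at most $1/J$. As long as all models are reliable, all masses are at most 2.

Condition on a past in which all models were reliable, and fix $x\in U$. The quantity $E(x)/t_k$ and the $n$ quantities $\langle G_{F'}(x)-G_F(x),b_j\rangle$ are deviations from their means of averages of $m_k$ independent variables. These variables are bounded in absolute value by $32n\omega_k/t_k$. For $k\ge1$ this follows from Lemma 5, because the test in line 2 failed. For $k=0$ it follows from the Lipschitz bound.

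By Hoeffding's inequality, $x$ is bad with probability at most $2(n+1)\exp(-2L)\le\exp(-L)$. Fubini's theorem and Markov's inequality then show that the volume condition fails with probability at most $\exp(-L/2)\le\varpi$.

For $k\ge1$, the mass of $F'$ is an average of variables $S/s_i\le4n$. Since $\omega_k\ge\gamma t_k$, it exceeds its mean by more than $\eta/\gamma\le1/J$ with probability at most $\exp(-2L)\le\varpi$. Thus $F'$ is unreliable with probability at most $2\varpi$.

Next consider line 5 and any of the $J$ models then in use, built at some frame $(y,B)$. By Lemma 4(b), the new iterate is uniform on a set of volume at least $(\tau_\circ/2)^nv_B$. By (5), this set lies in $U$. If the model is reliable, the iterate is therefore bad for it with probability at most $\varpi$.

At most $JN_J$ models are built, and line 5 is executed at most $N_J$ times. Hence, with probability at least $1-3JN_J\varpi=1-\delta$, all models are reliable and line 5 never produces a bad point of a model in use. We work on this event from now on.

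Each $E$ is 8-Lipschitz, because the $R_i$ are 2-Lipschitz and the masses are at most 2. (For $k=0$ it is 2-Lipschitz.) Consequently every model is $9J$-Lipschitz. Moreover, the $|\cdot|_B$-ball of radius $\tau_\circ$ about a point satisfying (5) lies in $U$ and is too large to consist of bad points. Thus

$$|E(x)|\le\eta t_k+8\tau_\circ\le2\eta t_k\quad\text{whenever (5) holds.} \tag{6}$$

*Descent.* Define

$$\Phi_F(x,B):=F(x)-\frac{\gamma}{4n}\log|\det B|.$$

By Lemma 4(a), the second term increases by at most $\gamma\tau$ in any step. It decreases by at least $\gamma\tau$ if $|d|_B=16n$. We claim that a completed call $\mathtt{Descent}(k,F)$ of duration $T$ decreases $\Phi_F$ by at least $\gamma_kT$, where

$$\gamma_k:=\gamma/4-512n\eta(J-k)\ge\gamma/8.$$

Let $k=J$, and write $t:=t_{J+1}$ and $g:=G_F(x)$ for the vector in line 6. Line 5 increases $\Phi_F$ by at most $10J\tau_\circ\le\gamma t/8$. In line 8 we have $\Theta>2\gamma$, and there are two cases.

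- If $p=d$, then $\langle g,p\rangle\le-2\gamma+\gamma/4$.
- Otherwise $|p|_B=16n$ and $\langle g,p\rangle\le\gamma/4$.

In both cases, $t\langle g,p\rangle$ plus the change of the determinant term is at most $-3\gamma t/4$. The remainder in (2) contributes at most $2(rt)^{1+\alpha}\le\gamma t/8$. The net decrease is at least $\gamma t/2\ge\gamma T/4$.

Now let $k<J$. A step in line 2 decreases $\Phi_F$ by at least $\gamma t_k=\gamma T$. Otherwise, by induction, line 4 decreases $\Phi_{F'}$ by at least $\gamma_{k+1}T$. By (6), the decrease of $\Phi_F$ differs from that of $\Phi_{F'}$ by at most

$$2\eta t_k=512n\eta\,t_{k+1}\le512n\eta T.$$

This proves the claim.

By Assumption 1 and Lemma 4(c), the total decrease of $\Phi_f$ is at most $1+\frac\gamma4\log(n^2/r)\le2+\log n$. The completed level-0 calls thus have total duration at most $T^*$. Failure is never reported, so the algorithm stops in line 7.

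*The output.* The final point $x$ was produced by line 5, so it is bad for none of the $J$ models in use. Summing their errors and using Lemma 4(b) gives $|\bar g(x)-g|_B^*\le2J\eta$ in the final frame. For every $d$,

$$|\langle\bar g(x)-g,d\rangle|\le2Jn\eta\,\|B^{-1}d\|_\infty\le\frac{\gamma}{64n}\|B^{-1}d\|_\infty.$$

Therefore $r\,\theta_r(x,\bar g(x))\le\Theta\le2\gamma=\epsilon r$. ◀

## 4 Optimality via a lower bound in polylogarithmic dimension

In this section the algorithm knows $X$ and may query anywhere in $\Re^n$. A call may even reveal the germ of $f(\cdot,\xi)$ at the query point, that is, its restriction to an arbitrarily small neighborhood.

▶ **Theorem 7.** *For all $\alpha,\kappa\in(0,1]$ there are $\epsilon_0,C>0$ with the following property. Let $\epsilon<\epsilon_0$ and $r\in[\epsilon^{1/\alpha},1]$. There is a set $X$ of dimension at most $C\log^2(1/\epsilon)$ such that, for every randomized algorithm making at most $\epsilon^\kappa\mathcal N(\epsilon,r)$ oracle calls, some problem on $X$ satisfying Assumption 1 forces the output $x\in X$ to obey*

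$$\min_{g\in\partial^{\mathtt C}f(x)}\theta_r(x,g)>\epsilon$$

*with probability at least $3/4$.*

As in [1, 6], the algorithm is forced to discover a chain of random vectors in order. Those constructions spend at least one dimension per link. We instead arrange the chain as a counter whose digits reuse the same variables. We build a *noiseless* instance for the first term of $\mathcal N$ and a *noisy* instance for the second. Both are normalized at the end.

### The counter

Fix a smooth nonincreasing function $\chi$ that equals 1 on $[0,\frac18]$ and 0 on $[\frac14,\infty)$. Put $K:=4+4\|\chi'\|_\infty$. Fix a smooth nonincreasing $\varphi:[0,\infty)\to[0,K]$ that is constant near 0, vanishes on $[\frac12,\infty)$, and has $\varphi'\le-K$ on $[\frac18,\frac14]$. For integers $q\ge2$ and $k,p\ge1$, let

$$Q:=2(qK+2),\qquad a_j:=Q^{-j},\qquad\lambda_j:=a_j^{1/(1+\alpha)},\qquad h(\zeta):=\sqrt{1+\|\zeta\|^2}.$$

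The variables are *registers* $z_{j,t}\in\Re^p$, for $1\le j\le k$ and $1\le t\le q$, constrained by $\|z_{j,t}\|\le2$.

Consider the tree with nodes $v\in\{1,\dots,q\}^j$, $0\le j\le k$. We write $|v|=j$ for the depth, $v^-$ for the parent, and $ut$ for the $t$th child of $u$. There are $R:=q^k$ leaves. Each node $v\ne\emptyset$ receives an independent *code* $c_v$, uniform in $\{\pm p^{-1/2}\}^p$. If $v=ut$ has depth $j$, its register is $z_{j,t}$. We put $\zeta_v:=z_{j,t}/\lambda_j$ and

$$\psi_v:=\chi(\|\zeta_v-c_v\|),\qquad\varphi_v:=\varphi(\|\zeta_v-c_v\|),\qquad H_v:=1+h(\zeta_v)-h(\zeta_v-c_v)\in[0,2].$$

Set $A_\emptyset:=1$. For every node $u$ that is not a leaf, define

$$A_{ut}:=A_u(1-\psi_{ut})\prod_{t'<t}\psi_{ut'},\qquad D_u:=\prod_{t\le q}\psi_{ut}.$$

Informally, $\psi_v=1$ means that $v$ is finished, $A_v=1$ that it is being processed, and $D_v=1$ that its children are finished. Since $\sum_tA_{ut}=A_u(1-D_u)$, we have

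$$\sum_{|v|=j}A_v\le1\quad\text{for every }j\text{ and arbitrary values }\psi_v\in[0,1]. \tag{7}$$

The counter is the function

$$\Psi:=\sum_{j,t}a_j\,h(z_{j,t}/\lambda_j)-\sum_{v\neq\emptyset}a_{|v|}\big(A_{v^-}\varphi_v+A_vD_vH_v\big). \tag{8}$$

In the **noiseless instance**, $D_v:=1$ at the leaves and $f(\cdot,\xi):=\Psi$.

### The noisy work space

Fix $\lambda\in[\lambda_k,1]$ and put $\sigma:=\lambda/a_k\ge\lambda_k^{-\alpha}\ge1$. We add the variable $\lambda w$, where $w$ is constrained to the truncated cone

$$W:=\{(s,b,y)\in\Re\times\Re^p\times\Re^p:\ \|b\|\le s\le1,\ \|y\|_\infty\le s\}.$$

Each leaf $v$ receives a uniform *address* $b_v\in\{\pm p^{-1/2}\}^p$ and a uniform *key* $y_v\in\{\pm1\}^p$, independently. Put $w_v:=(1,b_v,y_v)\in W$ and $D_v:=\chi(\Delta_v)$, where

$$\Delta_v^2:=100(s-1)^2+100\|b-b_v\|^2+\|y-y_v\|^2/p.$$

A scenario consists of a uniform index $i\in\{1,\dots,p\}$ and one sign $\varsigma_v\in\{\pm1\}$ per leaf. Given $i$, the signs are independent, with $\mathbb E[\varsigma_v\mid i]=(y_v)_i/\sigma$. Define

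$$\mu_v(w,\xi):=40(s-\langle b_v,b\rangle)-\varsigma_v\,y_i,\qquad \mu_0(w):=40s-20\|b\|-\|y\|_\infty,$$

where $y_i$ is the $i$th coordinate of $y$. Let $\ell(s):=4\log(1+\sigma s)$ for $s\ge0$ and $\ell(s):=4\sigma s$ for $s<0$. Put

$$M:=102+4\log(1+\sigma),\qquad \ell_A(s):=\min\{\ell(s),\ M(1-A)-100-s\}.$$

The **noisy instance** is

$$f(\cdot,\xi):=\Psi+\frac{a_k}M\min\Big\{\sigma\mu_0+\ell_0(s)-1,\ \ \min_{v\text{ leaf}}\big[\sigma\mu_v+\ell_{A_v}(s)\big]\Big\}. \tag{9}$$

Each leaf thus has its own noise, located near its own face of the cone. The faces meet at the apex, so moving between them takes a distance of order $\lambda$ and costs little in objective value. This is the source of the factor $1/r$.

We refer to codes, addresses and keys as *secrets*. They are *separated* if any two codes of distinct nodes, and any two addresses of distinct leaves, have inner product at most $1/4$. In that case the closed balls of radius $1/2$ about the codes are disjoint. The next lemma is proved in Appendix A.3.

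▶ **Lemma 8.** *Let the secrets be separated. In either instance, the diameter of $X$, the Lipschitz constant of $f(\cdot,\xi)$ on $\Re^n$, and the constant needed in front of $\|z-x\|^{1+\alpha}$ in (2) are at most $P:=C_q(kp)^4$, where $C_q\ge1$ depends only on $q$.*

Let $v^*$ be the last child of the root. We show that there is no approximately stationary point before $v^*$ is finished.

▶ **Lemma 9.** *Let the secrets be separated, let $x\in X$ satisfy $\psi_{v^*}=0$, and let $g\in\partial^{\mathtt C}f(x)$. Then*

- *$\theta_1(x,g)\ge\lambda_k^\alpha/5$ in the noiseless instance;*
- *$\theta_\lambda(x,g)\ge1/(10^5M\sqrt p\,\sigma)$ in the noisy instance.*

**Proof.** Start at the root and descend through nodes $u$ with $A_u=1$. If no child $v$ of $u$ has $\|\zeta_v-c_v\|\in[\frac18,\frac14]$, then all $\psi_{ut}$ lie in $\{0,1\}$. In that event either $D_u=1$, which is impossible at the root, or the first child with $\psi_{ut}=0$ has $A_{ut}=1$. We therefore reach one of three cases.

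*Case 1: a node $v$ of depth $j$ has $A_{v^-}=1$ and $\|\zeta_v-c_v\|\in[\frac18,\frac14]$.*

Differentiate with respect to $\zeta_v$ along $\nu:=(\zeta_v-c_v)/\|\zeta_v-c_v\|$. By separation, the functions $\psi$ and $\varphi$ of the other nodes in this register vanish nearby. The term with $\varphi_v$ contributes at least $Ka_j$. By (7), the derivatives of $h$ and of the functions $H$ contribute at least $-3a_j$.

It remains to account for $\psi_v$. The function $\Psi$ is affine in $\psi_v$, and we bound the slope from above.

- Among the terms of depth less than $j$, only $-a_{j-1}A_{v^-}D_{v^-}H_{v^-}$ can contain $\psi_v$. Its slope is nonpositive.
- By (7), the terms of depth $j$ have total slope at most $2a_j$.
- By (7), the deeper terms have total slope at most $(qK+2)\sum_{j'>j}a_{j'}\le a_j$.

In the noisy instance, each branch of the minimum in (9) adds a slope of at most $a_k\le a_j$. As $\chi'\le0$, the dependence on $\psi_v$ contributes at least $-4\|\chi'\|_\infty a_j$. The derivative along $\nu$ is therefore at least $a_j$, for every branch and every scenario.

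*Case 2: a node $v\neq\emptyset$ of depth $j$ has $A_v=D_v=1$ and $\|\zeta_v-c_v\|>\frac14$.*

Any other node $u$ in the same register has a different parent, so $A_{u^-}=0$ by (7). Every occurrence of $\psi_u$, $\varphi_u$ or $H_u$ carries this factor, so these functions do not contribute. Also, $\psi_v$ vanishes nearby. The derivative along $\nu$ is thus that of $a_j(h(\zeta_v-c_v)-\varphi_v)$, which is at least $a_j/5$.

In Cases 1 and 2, replacing the register $z_{j,t}$ by $z_{j,t}-\nu$ is feasible. Indeed, the new point lies on the segment from $z_{j,t}$ to $\lambda_jc_v$, or within distance one of $\lambda_jc_v$. Hence

$$\theta_1(x,g)\ge\frac{a_j}{5\lambda_j}\ge\frac{\lambda_k^\alpha}5.$$

This also proves the noisy bound, since $\theta_\lambda\ge\theta_1$ and $\lambda_k^\alpha\ge1/\sigma$.

*Case 3: the instance is noisy, and a leaf $v$ has $A_v=1$ and $D_v<1$.*

All other leaves have $A_u=0$. For $s\in[0,1]$ we have $\ell_0=\ell\ge0$ and $\ell_1=-100-s$, with the other branch strictly inactive. Say that $w\in W$ is *near* a leaf $u$ if $\langle b_u,b\rangle\ge0.9s$. Separation gives $\|b_u+b_{u'}\|\le1.6$ for $u\ne u'$. The following bounds on $W$ result.

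- Always $\mu_0\ge19s$ and $-s\le\mu_u\le81s$.
- If $w$ is near $u$, then $\mu_u\le5s$ and $\mu_{u'}\ge11s$ for all $u'\ne u$.
- If $w$ is not near $u$, then $\mu_u\ge3s$.

Let $g_w$ be the $w$-component of $g$, taken in the coordinates $w$.

Suppose first that $w$ is near $v$ or that $s\le1/\sigma$. By the bounds above, the only active branch in (9) is $\sigma\mu_v-100-s$, for every scenario. Moving toward $w_v$ does not decrease $D_v$. Taking expectations, we get

$$\langle g_w,w-w_v\rangle\ge\frac{a_k}M\Big[40\sigma(s-\langle b_v,b\rangle)+(1-s)+\Big(1-\frac{\langle y_v,y\rangle}p\Big)\Big].$$

On $W$ we have

$$\Delta_v^2\le100(1-s)+200(1-\langle b_v,b\rangle)+2(1-\langle y_v,y\rangle/p),$$

which is at most 300 times the bracket. Since $D_v<1$ implies $\Delta_v>1/8$, the bracket is at least $1/19200$.

Suppose now that $w$ is not near $v$ and $s>1/\sigma$. Then $D_v$ vanishes nearby and $s\ell'(s)\ge2$. The functions $\mu_u$ and $\mu_0$ are positively homogeneous. Pairing a subgradient of a branch with $w$ therefore gives at least $\sigma\mu_v-1$ for the branch of $v$. It gives at least $\sigma\mu_u+2$ for any other branch $u$, including $u=0$.

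If $w$ is near no leaf, all these numbers are at least 2. If $w$ is near a leaf $u\neq v$, they are all at least $\sigma\mu_u+2$, whose expectation is at least 1. Either way, $\langle g_w,w\rangle\ge a_k/M$.

We have thus found a feasible displacement, to $w_v$ or to $0$, with linear decrease at least $a_k/(19200M)$. Its length is at most $\lambda\operatorname{Diam}(W)\le3\lambda\sqrt p$. Dividing it by $3\sqrt p$ proves the bound. ◀

▶ **Lemma 10.** *Let $m:=1$ in the noiseless instance and $m:=\lfloor\sigma^2\rfloor$ in the noisy one, and let $p:=\lceil100\log(10Rm)\rceil$. For any algorithm making fewer than $Rm$ calls, with probability at least $3/4$ the secrets are separated and the output satisfies $\psi_{v^*}=0$.*

**Proof.** Add dummy queries and count the output as the last query, so that there are exactly $Rm$. Divide them into $R$ consecutive stages of $m$ queries.

List the leaves lexicographically as $v_1,\dots,v_R$. *Package* $l$ consists of the codes of all nodes whose last leaf is $v_l$. In the noisy instance it also contains the address and key of $v_l$, and the signs $\varsigma_{v_l}$ of all scenarios. Different packages are independent given the indices $i$ of the scenarios, which we make public. At the start of stage $l$ we disclose all earlier packages and the address of $v_l$.

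A query *hits*

- the code $c_v$ if $\|\zeta_v-c_v\|\le\frac12$;
- the address $b_v$ if $\langle b_v,b\rangle>\frac12\|b\|$;
- the key $y_v$ if $\|y-y_v\|\le\frac12\sqrt p$.

Each hit requires a cosine larger than $1/2$ with the secret. By Hoeffding's inequality, a query independent of a secret hits it with probability at most $\exp(-p/8)$.

Suppose that a query of stage $l$ hits no undisclosed secret. Near the query, $\psi_u$ and $\varphi_u$ then vanish for all undisclosed codes. The function $D_u$ also vanishes for every node $u$ with an undisclosed code, except at the leaves of the noiseless instance.

For a leaf $v$ after $v_l$, the product $A_v$ contains a factor $\psi_u$ with $u$ equal to $v_l$ or to one of its ancestors. So $A_v$ vanishes nearby. In the noisy instance the address of $v$ is not hit, so $\mu_v\ge\mu_0$, and the branch of $v$ in (9) is strictly inactive.

The answer is thus determined by the disclosed data and one further item. This item is $c_{v_l}$ in the noiseless instance, and the sign $\varsigma_{v_l}$ of the queried scenario in the noisy one.

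Consider the simulated run in which all answers are computed by this rule. It agrees with the true run up to the first hit of an undisclosed secret. In the simulated run, the queries of stage $l$ are independent of each undisclosed secret other than the key of $v_l$.

For that key, compare with the experiment in which the signs $\varsigma_{v_l}$ are fair. There the queries are independent of the key and hit it with probability at most $m\exp(-p/8)$. Given the key, the likelihood ratio is a product of factors $1+\varsigma_{v_l}(y_{v_l})_i/\sigma$, one for each of the at most $m$ signs exposed. Its second moment in the fair experiment is at most $(1+\sigma^{-2})^m\le3$. By the Cauchy–Schwarz inequality, the key is hit with probability at most $(3m\exp(-p/8))^{1/2}$.

There are at most $4R$ secrets. The probability of hitting an undisclosed secret or failing separation is therefore at most

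$$4R^2m\exp(-p/8)+R\big(3m\exp(-p/8)\big)^{1/2}+9R^2\exp(-p/32)\le\tfrac14.$$

The code $c_{v^*}$ belongs to package $R$ and is never disclosed. Outside the above event the output does not hit it, so $\psi_{v^*}=0$. ◀

**Proof of Theorem 7.** Put $\beta:=\kappa/10$. Since $\log q/\log Q\to1$ as $q\to\infty$, we can fix $q$ with

$$(1+1/\alpha)(1-\log q/\log Q)\le\beta.$$

Use the instance corresponding to the larger term of $\mathcal N$. Let $r':=\epsilon^{1/\alpha}$ in the noiseless case and $r':=r$ in the noisy case. Let $k$ be the largest integer with $a_k\ge\epsilon^{1-\beta}r'$. Then $k=\mathcal O(\log(1/\epsilon))$ and

$$\lambda_k^\alpha\ge\epsilon^{1-\alpha\beta/2},\qquad R=a_k^{-\log q/\log Q}\ge\frac{\epsilon^\beta}{a_k}\ge\frac{\epsilon^{2\beta}}{Q\,\epsilon\, r'}.$$

In the noisy case take $\lambda:=\max\{r,\lambda_k\}$. Then $1/\sigma=\min\{a_k/r,\lambda_k^\alpha\}$ lies between $\epsilon^{1-\alpha\beta/2}$ and $Q\epsilon^{1-\beta}$.

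In both cases $Rm\ge c\,\epsilon^{4\beta}\mathcal N(\epsilon,r)$, with $c>0$ depending only on $q$. This exceeds $\epsilon^\kappa\mathcal N(\epsilon,r)$ for small $\epsilon$. Moreover $p$ and $M$ are $\mathcal O(\log(1/\epsilon))$, so the dimension is at most $qkp+2p+1=\mathcal O(\log^2(1/\epsilon))$.

By Lemma 10, for some separated choice of secrets the output satisfies $\psi_{v^*}=0$ with probability at least $3/4$. At such a point, Lemma 9 and the monotonicity of $\theta_r$ give

$$\theta_r(x,g)\ge\epsilon^{1-\alpha\beta/2}\big/\log^{\mathcal O(1)}(1/\epsilon)\quad\text{for all }g\in\partial^{\mathtt C}f(x).$$

Finally, replace $X$ by $X/P$ and $f(x,\xi)$ by $P^{-3}f(Px,\xi)$, with $P$ from Lemma 8. Assumption 1 now holds. The new measure equals $P^{-2}\theta_{Pr}\ge P^{-3}\theta_r$ in terms of the old one. As $P$ is polylogarithmic in $1/\epsilon$, it exceeds $\epsilon$ for small $\epsilon$. ◀

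▶ **Corollary 11.** *Consider algorithms that succeed with probability at least $1/2$ on all problems satisfying Assumption 1, using at most $\operatorname{poly}(n,\log\frac1\epsilon)\,\epsilon^{-c}$ oracle calls. For an FW gap of at most $\epsilon$, the least possible $c$ is $\max\{3,1+1/\alpha\}$. For the criterion $\operatorname{dist}(0,\partial^{\mathtt C}f(x)+N_X(x))\le\epsilon$, necessarily $c\ge3+1/\alpha$.*

**Proof.** For the first claim, take $r=1$ in Theorems 6 and 7. For the second, take $r=\epsilon^{1/\alpha}$ in Theorem 7 and recall that $\theta_r(x,g)\le\operatorname{dist}(0,g+N_X(x))$. ◀

The two criteria express the same condition at $\epsilon=0$, and both can be reached with exponent 3 when the sampled gradients are Lipschitz [15, 17]. For upper-$C^2$ samples, the FW gap keeps this exponent and the normal-cone residual does not.

## A Appendix

### A.1 Proof of Lemma 4

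(a) We have

$$x^+\pm b_j^+=(1-2\tau)(x\pm b_j)+2\tau\Big(x+\frac{1\pm s_j}2\,d\Big)\in X,$$

and $\|b_j^+\|\le(1-\tau)r$. The rank-one determinant formula gives

$$\frac{\det B^+}{\det B}=(1-2\tau)^n\Big(1+\frac{\tau|d|_B}{1-2\tau}\Big).$$

It remains to use $\log(1-2\tau)\ge-4\tau$ and $\log(1+\tau|d|_B)\ge\tau|d|_B/2$.

(b) A step multiplies $B$ on the right by $I+Z$, where $Z=-2\tau I+\tau B^{-1}d\,s^\top$ has $\ell_1$ operator norm at most $32n\tau$. Hence $B^{-1}B'-I$ has norm at most $\exp(1/4)-1<1/2$. This gives $|\cdot|_B\le2|\cdot|_{B'}$ and the dual inequality. It also gives the determinant bound, since all eigenvalues of $B^{-1}B'$ have modulus at least $1/2$. The norm comparison holds at each intermediate frame, so every direction used has $|d|_B\le32n$. Summing over the steps bounds $|x'-x|_B$.

(c) For $j=1,\dots,n$, choose a unit vector $u_j$ orthogonal to $d_1,\dots,d_{j-1}$. Let $z_j^+$ and $z_j^-$ maximize and minimize $\langle u_j,\cdot\rangle$ on $X$, and put $d_j:=z_j^+-z_j^-$.

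The matrix $(\langle u_i,d_j\rangle)_{i,j}$ is triangular, and its diagonal entries are the positive widths of $X$ in the directions $u_j$. The intersection of the corresponding $n$ slabs contains $X$ and has volume

$$\frac{\prod_j\langle u_j,d_j\rangle}{|\det[u_1,\dots,u_n]|}=|\det[d_1,\dots,d_n]|.$$

The point $x^0:=\frac1{2n}\sum_j(z_j^++z_j^-)$ and the columns $b_j^0:=\frac r{2n}d_j$ form a frame. For any frame $(x,B)$, the convex hull of the points $x\pm b_j$ lies in $X$. Therefore

$$\frac{2^n}{n!}|\det B|\le\operatorname{vol}X\le\Big(\frac{2n}r\Big)^n|\det B^0|,$$

and $n!\le n^n$ gives the claim. ◀

### A.2 The cost of Algorithm 1

Write $\lesssim$ for an inequality up to a factor of the form $\Pi$. Since $r\ge\epsilon^{1/\alpha}$, we have $J\lesssim1$, $L\lesssim1$ and $\gamma/\eta\lesssim1$.

A call at level $k\ge1$ evaluates a model with $m_{k-1}$ scenarios at no more than $2n+1$ feasible points. Level 0 evaluates nothing. The number of oracle calls is thus at most

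$$(2n+1)\sum_{k=1}^JN_km_{k-1}.$$

For $k=1$ we have $N_1\lesssim1/(\epsilon r)$ and $m_0\lesssim\epsilon^{-2}$, which gives $\epsilon^{-3}/r$.

For $2\le k\le J$ put $\rho:=rt_{k+1}\le1$. The minimality of $J$ gives $1/\rho\lesssim\epsilon^{-1/\alpha}$. Furthermore, $N_k\lesssim1/(\epsilon\rho)$ and $m_{k-1}\lesssim1+\rho^{2\alpha}\epsilon^{-2}$. Hence

$$N_km_{k-1}\lesssim\epsilon^{-1-1/\alpha}+\rho^{2\alpha-1}\epsilon^{-3}.$$

The last term is at most $\epsilon^{-3}$ if $\alpha\ge1/2$, and it is $\lesssim\epsilon^{-1-1/\alpha}$ if $\alpha<1/2$.

Finally, the number of linear minimizations is at most

$$2n(N_J+1)\lesssim\max\{1/(\epsilon r),\ \epsilon^{-1-1/\alpha}\}=\epsilon^{-1-1/\alpha}.\qquad◀$$

### A.3 Proof of Lemma 8

The diameter of $X$ is at most $4\sqrt{qk}+3\sqrt p$.

Fix a point of $\Re^n$. By separation it hits at most one code per register, hence at most $qk$ codes. All other $\psi_v$ and $\varphi_v$ vanish nearby. If $A_v$ does not vanish nearby, then either $v=(1,\dots,1)$, or $v=(u,t,1,\dots,1)$ with $t\ge2$ and the code of $(u,t-1)$ is hit. There are at most $qk+1$ such nodes at each depth.

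The depth-$j$ part of (8) is therefore locally $a_j$ times a sum of $\mathcal O(qk)$ terms. Each term is either $h$ or a product of $\mathcal O(qk)$ factors. All factors but one lie in $[0,1]$, and the remaining one is bounded by $K$. These functions have bounded first and second derivatives in the scaled variables, and each scale involved is at least $\lambda_{j+1}$.

Consequently the gradient of the depth-$j$ part is bounded by $C_qk^3a_j/\lambda_{j+1}$, and its Hessian by $C_qk^3a_j/\lambda_{j+1}^2$. Since $a_j=Q\lambda_{j+1}^{1+\alpha}$, this gradient is bounded and $\alpha$-Hölder with constant $C_qk^3$, after enlarging $C_q$. Summing over $j$ gives the constant $C_qk^4$ for $\Psi$. The same bound applies to each $a_kA_v$.

The function (9) is a finite minimum of branches. Each branch is $\Psi$ or $\Psi-a_kA_v$, plus a concave function of $\lambda w$ with Lipschitz constant at most $100\sigma a_k/(M\lambda)\le1$. Each branch thus satisfies the Lipschitz bound and (2) with constant $P$. Both properties pass to the minimum, because its Clarke subgradients are convex combinations of subgradients of active branches. ◀
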